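# The Redundancy of Converting Biased Randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** If $\alpha$ and $\beta$ are computable, positive probability measures on finite alphabets, then every $\alpha$-random sequence computes a $\beta$-random sequence, at a rate given by the ratio of the Shannon entropies. This paper determines the *redundancy* of such conversions, i.e., the number $r(n)$ of extra bits of input needed for $n$ letters of output. The answer is governed by the ratio $\kappa$ of varentropy to entropy, which is the curvature in Lutz's divergence formula. For computable, nondecreasing $\varphi>0$, $s\ge0$, and $r$, we prove three criteria.

1. If $\kappa(\alpha)\ne\kappa(\beta)$, then redundancy $\delta\sqrt n\,\varphi(n)$, with an explicit constant $\delta$, suffices if and only if $\sum\varphi(n)e^{-\varphi(n)^2/2}/n<\infty$.
2. If $\kappa(\alpha)=\kappa(\beta)>0$, then the *negative* redundancy $-s(n)$ suffices if and only if $\sum s(n)^2/n^2<\infty$.
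3. If both measures are uniform, on alphabets of multiplicatively independent sizes, then redundancy $r(n)$ suffices if and only if $\sum4^{-r(n)}<\infty$.

When the series converges, every $\alpha$-random sequence can be converted. When it diverges, none can. We also prove that $n$ letters can be converted online, with superpolynomially small statistical error and polylogarithmic lookahead, if and only if $\kappa(\alpha)=\kappa(\beta)$.

## 1 Introduction

Constructive dimension gives a way of comparing two computable, positive probability measures $\alpha$ and $\beta$ on an alphabet by means of a single random sequence. The divergence formula of Lutz [18] says that every $\alpha$-random sequence $R$ has $\beta$-dimension
$$\dim^\beta(R)=\frac{\mathcal H(\alpha)}{\mathcal H(\alpha)+\mathcal D(\alpha\|\beta)},\tag{1.1}$$
where $\mathcal H$ is Shannon entropy and $\mathcal D$ is Kullback-Leibler divergence. If $t$ is rational and $R_t$ is random with respect to the measure proportional to $\alpha^t$, then expanding (1.1) gives
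$$\dim^\alpha(R_t)=1-\frac{\ln2}{2}\,\kappa(\alpha)(t-1)^2+O(|t-1|^3),\qquad\kappa(\alpha)=\frac{\mathcal V(\alpha)}{\mathcal H(\alpha)}.\tag{1.2}$$
Here the *varentropy* $\mathcal V(\alpha)$ is the variance of the self-information of one letter. We call $\kappa(\alpha)$ the *curvature* of $\alpha$. It is zero exactly when $\alpha$ is uniform.

Random sequences also allow an operational comparison, even between measures on different alphabets. By theorems of Levin [22] and Kautz [13], every $\alpha$-random sequence computes a $\beta$-random sequence. Cenzer and Porter [5] calculated the rate of this conversion. As in classical random number generation [6, 9], about $n\mathcal H(\beta)/\mathcal H(\alpha)$ letters are read in order to write $n$. We say that a conversion has *redundancy* $r$ if it reads at most
$$\frac{n\mathcal H(\beta)+r(n)}{\mathcal H(\alpha)}+O(1)\tag{1.3}$$
letters. For the related task of coding an arbitrary binary sequence into a uniformly random one, Barmpalias, Lewis-Pye, and Teutsch [2, 3] showed that a computable, nondecreasing redundancy $r$ suffices if and only if $\sum2^{-r(n)}<\infty$.

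In this paper we find equally exact criteria for converting $\alpha$-randomness into $\beta$-randomness. The functions $\varphi$, $s$, and $r$ in them are assumed to be computable and nondecreasing. In each criterion, convergence means that every $\alpha$-random sequence can be converted, and divergence means that none can.

Our first main theorem concerns unequal curvatures. With $\delta=\sqrt{\mathcal H(\beta)}\,\big|\sqrt{\kappa(\alpha)}-\sqrt{\kappa(\beta)}\big|$ and $\varphi>0$, the criterion for redundancy $\delta\sqrt n\,\varphi(n)$ is
$$\sum_n\frac{\varphi(n)}{n}e^{-\varphi(n)^2/2}<\infty.\tag{1.4}$$
The threshold is thus $\delta\sqrt{2n\ln\ln n}$ to leading order.

Our second main theorem says that, when the curvatures are equal and positive, the output can run *ahead* of the entropy rate. For $s\geq0$, the criterion for redundancy $-s(n)$ is
$$\sum_n\frac{s(n)^2}{n^2}<\infty.\tag{1.5}$$
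One can therefore save $\sqrt n/\log n$ bits, but not $\sqrt{n/\log n}$ bits.

Our third main theorem concerns uniform measures on alphabets of multiplicatively independent sizes, such as $2$ and $3$. The obstruction is now arithmetical, and the criterion is
$$\sum_n4^{-r(n)}<\infty.\tag{1.6}$$
Changing the base of randomness thus costs about $\frac12\log n$ bits. The lower bound uses linear forms in logarithms. The only pairs not covered by these three theorems are uniform measures related by a block code.

The saving in (1.5) comes from giving the output a bias too small to destroy its randomness, an idea that goes back to Kakutani [12] and Vovk [21]. It is natural to ask what happens if no noticeable bias is allowed. Our fourth main theorem says that, when the curvatures agree, $n$ letters can be converted online with lookahead $O(\log^{13}n)$ and total variation error $e^{-\Omega(\log^2n)}$. When they differ, even an error tending to $0$ requires lookahead $\omega(\sqrt n)$.

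The importance of varentropy is known in two neighboring settings. Kumagai and Hayashi [17] found the second-order rate for converting a single block, all of which is read in advance, at fixed error. The vanishing of their $\sqrt n$ term at equal curvatures was named *resonance* in [15], and the easy negative half of our fourth theorem is essentially contained in [17]. Harvey and Peres [11] showed that varentropy is preserved by finitary codes between Bernoulli shifts of equal entropy whose coding length has a finite $1/2$ moment. Our lower bounds for (1.4) and (1.5) start from the same comparison of information sums as theirs.

The coupling of Komlós, Major, and Tusnády [14] keeps two random walks with bounded steps and equal means and variances logarithmically close, but it uses their entire futures. For our fourth theorem we construct a coupling that does not anticipate the input and that keeps one walk polylogarithmically close to the other *from one side*.

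## 2 Preliminaries

### 2.1 Notation and setting

Logarithms are base $2$ unless written $\ln$. We fix positive probability measures $\alpha$ on $\Sigma$ and $\beta$ on $\Gamma$, where both alphabets are finite and have at least two letters. The same symbols denote the product measures. In Sections 2 through 6, $\alpha$ and $\beta$ are computable.

We write $S{\restriction}n$ for the prefix of $S$ of length $n$, and $\mathcal I_\mu(w)=\log(1/\mu(w))$. The *type* of a string is its vector of letter counts. Put
$$c=\frac{\mathcal H(\beta)}{\mathcal H(\alpha)},\qquad\sigma_\alpha=\sqrt{c\,\mathcal V(\alpha)},\qquad\sigma_\beta=\sqrt{\mathcal V(\beta)},\qquad\delta=|\sigma_\alpha-\sigma_\beta|.$$
For $R\in\Sigma^\infty$ and $S\in\Gamma^\infty$, let
$$T_R(m)=\mathcal I_\alpha(R{\restriction}m)-m\mathcal H(\alpha),\qquad T_S(n)=\mathcal I_\beta(S{\restriction}n)-n\mathcal H(\beta).$$

We say that $R$ *computes $S$ with redundancy $r$* if some oracle machine, given $n$ and the oracle $R$, prints $S{\restriction}n$ without reading beyond position (1.3). The machine and the constant may depend on $R$. A redundancy is *achievable* if every $\alpha$-random sequence computes a $\beta$-random sequence with that redundancy. It is *impossible* if no $\alpha$-random sequence does so.

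### 2.2 Randomness

Randomness means Martin-Löf randomness, and $\mathrm K$ is prefix-free Kolmogorov complexity. We use the following standard facts [20].

- **(R1)** A random sequence lies in no effectively closed null set. It lies in only finitely many of any uniformly effectively open sets whose measures have a finite sum.
- **(R2)** If $R$ is $\alpha$-random, then $\mathrm K(R{\restriction}m)=\mathcal I_\alpha(R{\restriction}m)+O(\log m)$.
- **(R3)** An effectively closed set of positive $\alpha$-measure contains a tail of every $\alpha$-random sequence [16, 4].

### 2.3 Classical estimates

Let $W$ be standard Brownian motion.

- **(E1)** If $\varphi$ is positive and nondecreasing, then the event that $W(n)\le\sqrt n\,\varphi(n)$ for all large integers $n$ has probability $1$ if (1.4) holds, and $0$ otherwise. This is the Kolmogorov-Erdős-Feller test [7].
- **(E2)** Partial sums of bounded, centered, i.i.d. variables of variance $v$ can be realized as $\sqrt v\,W(m)+O(\log m)$ almost surely [14].
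- **(E3)** Let $F$ be the distribution function of a sum of independent, centered variables bounded by $B$. Let $F'$ be the centered normal distribution function of the same variance. Then $\int|F-F'|\le B$ [8].
- **(E4)** If a martingale in a Hilbert space starts at $0$ and its increments have norms at most $b_1,\dots,b_n$, then its final norm is at least $x$ with probability at most $2\exp(-x^2/(2\sum b_i^2))$ [19].
- **(E5)** If $a,b\ge2$ are multiplicatively independent integers, then there are $c_0,B>0$ with $|a^vb^{-m}-1|\ge c_0m^{-B}$ for all integers $v\ge0$ and $m\ge1$ [1, Theorem 3.1].

## 3 Couplings and conversions

This section develops the tools shared by the later proofs. We begin with a necessary condition.

**Lemma 3.1.** *Suppose that an $\alpha$-random $R$ computes a $\beta$-random $S$ with redundancy $r$. Then $T_S(n)$ and $T_R(\lfloor cn\rfloor)$ are $O(\sqrt n\log n)$. Moreover, for those $n$ with $|r(n)|\le n^{0.6}$,*
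$$T_S(n)-T_R(\lfloor cn\rfloor)\le r(n)+O(n^{1/3}).\tag{3.1}$$

*Proof.* By Hoeffding's inequality and (R1),
$$|T_R(m)-T_R(m')|\le\sqrt{m-m'}\,\log m$$
for all large $m$ and all $m'<m$. The same holds for $S$. This proves the first assertion.

Let $u$ be the integer part of (1.3). Then $\mathrm K(S{\restriction}n)\le\mathrm K(R{\restriction}u)+O(\log n)$, so (R2) gives $T_S(n)\le T_R(u)+r(n)+O(\log n)$. Finally, $T_R(u)=T_R(\lfloor cn\rfloor)+O(n^{0.3}\log n)$. ∎

A *nonanticipating coupling* is a finite or infinite sequence of pairs $(X_i,Y_i)$ of random strings over $\Sigma$ and $\Gamma$, of fixed lengths, such that each $X_i$ has law $\alpha$ and is independent of all earlier pairs. We write $X_{\le i}=X_1\cdots X_i$, $m_i=|X_{\le i}|$, and $n_i=|Y_{\le i}|$. The next lemma removes the auxiliary randomness from such a coupling.

**Lemma 3.2.** *Take a nonanticipating coupling, a positive probability measure $\lambda$ on $\Gamma^\infty$, and integers $d_i$. Put $D_i=\mathcal I_\alpha(X_{\le i})-\mathcal I_\lambda(Y_{\le i})$. Then there are sets $E_i\subseteq\Sigma^{m_i}$ and maps $\Phi_i:E_i\to\Gamma^{n_i}$ with the following properties.*

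1. *If $x\in E_{i+1}$, then $x{\restriction}m_i\in E_i$ and $\Phi_{i+1}(x)$ extends $\Phi_i(x{\restriction}m_i)$.*
2. *$\alpha(\Phi_i^{-1}(y))\le\Pr[Y_{\le i}=y]$ for every $y$.*
3. *$\alpha(E_i)\ge\Pr[D_j>d_j\text{ for all }j\le i]-8\sum_{j\le i}(m_j+1)^{2|\Sigma|}2^{-d_j}$.*

*If the data are computable, then so are the sets and maps.*

*Proof.* The value of $D_j$ depends only on $Y_{\le j}$ and the type of $X_{\le j}$. Choose a rational function $\tilde D_j$ of these data with $|\tilde D_j-D_j|\le1$. Let $G_i$ be the event that $\tilde D_j>d_j-1$ for all $j\le i$. It contains the event in property 3.

For a string $y$ and a type $v$, let
$$p_i(y,v)=\Pr[G_i,\ Y_{\le i}=y,\ X_{\le i}\text{ has type }v].$$
Let $q_i(y,v)$ be the $\alpha$-measure of the strings of type $v$ in $\Phi_i^{-1}(y)$. Starting from the empty string, we construct the maps so that $q_i\le p_i$.

Fix $y$, $v$, and a type $v'$ for $X_{i+1}$, and let $\alpha(v')$ be the probability of that type. Extend the strings counted by $q_i(y,v)$ by all blocks of type $v'$. This gives a supply of equiprobable strings of total measure $q_i(y,v)\alpha(v')$.

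For each block $y'$, let $F(y')$ be the probability that $G_{i+1}$ occurs, that $Y_{\le i+1}=yy'$, and that $X_{\le i}$ and $X_{i+1}$ have types $v$ and $v'$. Since the coupling is nonanticipating,
$$\sum_{y'}F(y')\le p_i(y,v)\alpha(v').$$
Let each $y'$ request a whole number of strings whose total measure is at most $F(y')$ and falls short of it by less than two strings. Such a number can be found from approximations. Serve the requests in order until the supply runs out, and map the strings given to $y'$ to $yy'$. Then $q_{i+1}\le p_{i+1}$, and properties 1 and 2 hold.

The unserved requests have measure at most $(p_i(y,v)-q_i(y,v))\alpha(v')$. If $F(y')>0$, then a single string has measure at most $4\cdot2^{-d_{i+1}}\lambda(yy')$. There are at most $(m_{i+1}+1)^{2|\Sigma|}$ pairs $(v,v')$. Hence
$$\sum(p_{i+1}-q_{i+1})\le\sum(p_i-q_i)+8(m_{i+1}+1)^{2|\Sigma|}2^{-d_{i+1}},$$
which gives property 3. ∎

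**Lemma 3.3.** *Let $\varepsilon_j\in[0,1]$ be computable with $\sum\varepsilon_j^2<\infty$, and let $\beta_j$ be the probability measure proportional to $\beta^{1+\varepsilon_j}$. Let $n_i=\lfloor i^{3/2}\rfloor$. Let $\rho_i\ge0$ be computable, nondecreasing, and $O(\sqrt{n_i}\log n_i)$. Suppose that, almost surely,*
$$\rho_i-\delta|W(n_i)|\ge n_i^{0.46}\quad\text{for all large }i.\tag{3.2}$$
*Then every $\alpha$-random $R$ computes a $\beta$-random $S$ in such a way that $S{\restriction}n_i$ requires only*
$$\frac1{\mathcal H(\alpha)}\Big(\sum_{j\le n_i}\mathcal H(\beta_j)+\rho_i\Big)+O(1)\tag{3.3}$$
*letters of $R$.*

*Proof.* Let $\lambda=\prod_j\beta_j$. Choose computable, nondecreasing integers $m_i$ of the form (3.3). Let
$$N_i=\frac{W(n_i)-W(n_{i-1})}{\sqrt{n_i-n_{i-1}}}.$$
List the possible $i$th input blocks in increasing order of their $\alpha$-information, computed to within $1$. Select $X_i$ from this list as the quantile corresponding to $N_i$. Select $Y_i$ from $N_i$ in the same way, using $\lambda$. The pairs $(X_i,Y_i)$ are independent and have computable laws, so they form a computable nonanticipating coupling.

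Let $A_i$ be the centered information of $X_i$, and let $a_i^2$ be its variance. The variable $A_i$ is within $2$ of its exact quantile transform, so (E3) gives $\mathrm E|A_i-a_iN_i|=O(1)$. The fourth moment of $A_i-a_iN_i$ is $O(|X_i|^2)$. By Hölder's inequality, its second moment is $O(|X_i|^{2/3})$. By concavity,
$$\sum_{j\le i}\mathrm E(A_j-a_jN_j)^2=O(i^{1/3}m_i^{2/3})=O(n_i^{8/9}).$$
Also,
$$\sum_{j\le i}\big(a_j-\sigma_\alpha\sqrt{n_j-n_{j-1}}\big)^2\le\sum_{j\le i}\big|a_j^2-\sigma_\alpha^2(n_j-n_{j-1})\big|=O\Big(i+\rho_i+\sum_{j\le n_i}\varepsilon_j\Big)=O(n_i^{2/3}).$$
Kolmogorov's maximal inequality and the Borel-Cantelli lemma now show that, almost surely,
$$\sum_{j\le i}A_j=\sigma_\alpha W(n_i)+O(n_i^{0.45}).$$
The same argument applies to the output blocks, since $\mathcal V(\beta_j)=\mathcal V(\beta)+O(\varepsilon_j)$. Thus
$$D_i=\rho_i+(\sigma_\alpha-\sigma_\beta)W(n_i)+O(n_i^{0.45}).$$
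By (3.2), the sequence $D_i-n_i^{0.45}$ is almost surely bounded below.

Prefix $O(k)$ independent letters to $X_1$, enough to raise every $D_i$ by at least $2k$. Apply Lemma 3.2 with $d_i=\lfloor n_i^{0.45}\rfloor+k$. If $k$ is large, then $\alpha(E_i)\ge1/2$ for all $i$. The sequences having a prefix in every $E_i$ form an effectively closed set of positive measure. By (R3), this set contains a tail of $R$. Let $S$ be the image of that tail.

It remains to see that $S$ is $\beta$-random. The sums
$$\sum_{y\in\Gamma^n}\frac{\lambda(y)^2}{\beta(y)}=\prod_{j\le n}\big(1+O(\varepsilon_j^2)\big)$$
are bounded. By the Cauchy-Schwarz inequality, $\lambda(U)=O(\sqrt{\beta(U)})$ for open sets $U$. If $U$ is effectively open, then the strings that some $\Phi_i$ maps to a cylinder inside $U$ generate an effectively open set. By properties 1 and 2, this set has $\alpha$-measure at most $\lambda(U)$. A test covering $S$ would therefore give a test covering a tail of $R$. ∎

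## 4 Redundancy criterion for unequal curvatures

We now prove our first main theorem.

**Theorem 4.1.** *Let $\alpha$ and $\beta$ be computable and positive, with $\kappa(\alpha)\ne\kappa(\beta)$. Let $\varphi$ be computable, positive, and nondecreasing. Then the redundancy $r(n)=\delta\sqrt n\,\varphi(n)$ is achievable if (1.4) holds, and impossible otherwise.*

*Proof.* Assume (1.4). Replacing $\varphi(n)$ by its minimum with $\log(n+1)$ preserves (1.4), so we may assume that $\varphi(n)\le\log(n+1)$. The function $\varphi(n)-3n^{-0.04}/\delta$ is then nondecreasing, is eventually positive, and satisfies (1.4). By (E1), almost surely,
$$\delta|W(n)|\le r(n)-3n^{0.46}\quad\text{for all large }n.$$
Take $\varepsilon_j=0$, $\rho_1=0$, and $\rho_i=\max\{0,\,r(n_{i-1})-n_{i-1}^{0.46}\}$ for $i>1$. Since $W(n_i)-W(n_{i-1})=O(n_i^{1/6}\log n_i)$ almost surely, (3.2) holds. For large $i$ and $n_{i-1}<n\le n_i$, we have $n_i-n=O(n^{1/3})$, and hence
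$$n_i\mathcal H(\beta)+\rho_i\le n\mathcal H(\beta)+r(n).$$
Lemma 3.3 shows that $r$ is achievable.

Now assume that the series diverges and that an $\alpha$-random $R$ computes a $\beta$-random $S$ with redundancy $r$. Let $\sigma>\sigma'$ be the two numbers $\sigma_\alpha,\sigma_\beta$. Define
$$\big(U(n),U'(n)\big)=\begin{cases}\big(T_S(n),\ T_R(\lfloor cn\rfloor)\big)&\text{if }\sigma=\sigma_\beta,\\ \big(-T_R(\lfloor cn\rfloor),\ -T_S(n)\big)&\text{if }\sigma=\sigma_\alpha.\end{cases}$$
In either case, $U-U'$ is the left-hand side of (3.1).

Let $Q(n)$ be $e$ plus the $n$th partial sum in (1.4), and put
$$\varphi_t(n)=\sqrt{\varphi(n)^2+2t\ln Q(n)}.$$
The $n$th term of the series for $\varphi_t$ is the $n$th term for $\varphi$ multiplied by $Q(n)^{-t}\varphi_t(n)/\varphi(n)$. Here $1\le\varphi_t/\varphi=O(\sqrt{\ln Q})$. By the Abel-Dini theorem, the series for $\varphi_t$ diverges if $t=1$ and converges if $t>1$. Fix a rational $t>1$ with $t\sigma'<\sigma$.

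We claim that
$$U(n)>\sigma\sqrt n\,\varphi_1(n)-n^{0.4}\quad\text{for infinitely many }n,\tag{4.1}$$
$$U'(n)\le\sigma'\sqrt n\,\varphi_t(n)+n^{0.4}+O(1)\quad\text{for all }n.\tag{4.2}$$
By (E1) and (E2), the sequences that violate the inequality in (4.1) for all $n\ge n_0$ form an effectively closed null set. So (R1) gives (4.1). For large $n_0$, the sequences that satisfy (4.2) for all $n\ge n_0$, without the $O(1)$, form an effectively closed set of positive measure. Passing to a tail changes $U'$ by $O(1)$, so (R3) gives (4.2).

Consider the integers $n$ in (4.1). For these, Lemma 3.1 gives $\varphi_1(n)=O(\log n)$, so (3.1) applies when $n$ is large. By concavity, $\varphi_t-\varphi\le t(\varphi_1-\varphi)$. Since $\varphi_1^2-\varphi^2\ge2$, we also have $\varphi_1-\varphi\ge1/\varphi_1$. Therefore
$$U(n)-U'(n)\ge r(n)+(\sigma-t\sigma')\frac{\sqrt n}{\varphi_1(n)}-O(n^{0.4}),$$
contradicting (3.1). ∎

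## 5 Redundancy criterion for equal positive curvatures

When the curvatures agree, the Brownian terms cancel. Our second main theorem determines how much can then be saved.

**Theorem 5.1.** *Let $\alpha$ and $\beta$ be computable and positive, with $\kappa(\alpha)=\kappa(\beta)>0$. Let $s\ge0$ be computable and nondecreasing. Then the redundancy $-s$ is achievable if (1.5) holds, and impossible otherwise.*

*Proof.* Assume (1.5). Take $\rho_i=n_i^{0.46}$ and
$$\varepsilon_j=\min\big\{1,\ k\big(s(2j)/j+j^{-0.53}\big)\big\},$$
where $k$ is a large constant. Then $\sum\varepsilon_j^2<\infty$, and (3.2) holds because $\delta=0$.

Since $\beta$ is not uniform, the entropy of the measure proportional to $\beta^{1+\varepsilon}$ has a negative derivative throughout $0\le\varepsilon\le1$. Thus $\mathcal H(\beta_j)\le\mathcal H(\beta)-c_1\varepsilon_j$ for some $c_1>0$. Summing the savings over $n/2\le j\le n$ shows, for large $k$ and then large $n$, that
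$$\sum_{j\le n}\mathcal H(\beta_j)\le n\mathcal H(\beta)-s(n)-n^{0.47}.$$
For large $i$ and $n_{i-1}<n\le n_i$, it follows that
$$\sum_{j\le n_i}\mathcal H(\beta_j)+\rho_i\le n\mathcal H(\beta)-s(n).$$
Lemma 3.3 shows that $-s$ is achievable.

Now assume that the series diverges and that an $\alpha$-random $R$ computes a $\beta$-random $S$ with redundancy $-s$. We may replace $s(n)$ by $\min\{s(n),\sqrt n\}$. The series still diverges, because whenever $s(n)\ge\sqrt n$ the terms from $n$ to $2n$ contribute at least $1/4$.

Put $w(n)=s(n)/n^2$ and $Q_N=\sum_{n\le N}s(n)^2/n^2$. Multiplying (3.1) by $w(n)\le n^{-3/2}$ and summing gives
$$Q_N\le\sum_{n\le N}w(n)T_R(\lfloor cn\rfloor)-\sum_{n\le N}w(n)T_S(n)+O(1).\tag{5.1}$$
Under the corresponding product measure, each sum on the right has mean $0$. Its variance is at most a constant times
$$\sum_{m,n\le N}w(m)w(n)\min\{m,n\}=\sum_{j\le N}\Big(\sum_{n=j}^Nw(n)\Big)^2\le4\sum_{n\le N}n^2w(n)^2=4Q_N,$$
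where we used the dual Hardy inequality [10, Theorem 331]. Each sum therefore exceeds $Q_N/3$ in absolute value with probability $O(1/Q_N)$.

Compute integers $N_j$ with $Q_{N_j}>2^j$. By (R1), both sums are at most $Q_{N_j}/3$ in absolute value when $N=N_j$ and $j$ is large. This contradicts (5.1). ∎

**Corollary 5.2.** *Let $\alpha$ and $\beta$ be computable and positive, with equal entropies. The following are equivalent.*

1. *Some $\alpha$-random sequence computes a $\beta$-random sequence with use $n+O(1)$.*
2. *Every $\alpha$-random sequence does so.*
3. *$\mathcal V(\alpha)=\mathcal V(\beta)$.*

*Proof.* Apply Theorem 4.1 with $\varphi=1$ and Theorem 5.1 with $s=0$. If both varentropies are zero, the measures are uniform on alphabets of the same size. ∎

For an example in the style of [11], let $\alpha$ have one letter of probability $1/4$ and twelve of probability $1/16$. Let $\beta$ have six letters of probability $1/8$ and eight of probability $1/32$. Both have entropy $7/2$ and varentropy $3/4$.

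## 6 Redundancy criterion for uniform measures

In this section $\alpha$ and $\beta$ are uniform, $a=|\Sigma|$, and $b=|\Gamma|$.

If $a$ and $b$ have a common power, then a block code achieves redundancy $0$. A computable $r$ that is unbounded below is impossible by (R1), since a machine can print only a fraction $O(2^{r(n)})$ of the strings of length $n$.

Assume from now on that $a$ and $b$ are multiplicatively independent, and that $r$ is computable and nondecreasing. Bounded changes in $r$ affect nothing, so we take $r$ to have nonnegative integer values. Put $u(0)=0$. For $n\ge1$, let $u(n)$ be the least integer with $a^{u(n)}\ge b^n2^{r(n)}$.

The following lemma says that rounding errors cannot be avoided.

**Lemma 6.1.** *Let $C\ge2$ and $g_1,\dots,g_n\in[1/C,C]$. Suppose that each $N_m=g_ma^{u(m)}b^{-m}$ is an integer and that $\sum_{m<n}(g_{m+1}-g_m)^2\le C$. Then*
$$\sum_{m\le n}4^{-r(m)}=O(C\log C),$$
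*with a constant depending only on $a$ and $b$.*

*Proof.* Consider the interval $I_j=\{m\le n:r(m)=j\}$. On it, $1\le N_m\le Ca2^j$. For a step with $m,m+1\in I_j$, define the integer
$$e_m=bN_{m+1}-a^{u(m+1)-u(m)}N_m.$$
Then
$$\frac{2^{-j}|e_m|}{ab}\le|g_{m+1}-g_m|\le2^{-j}|e_m|.\tag{6.1}$$
The *pattern* of $l$ consecutive steps is the list of their pairs $(u(m+1)-u(m),\,e_m)$. If the steps begin at $m$, the pattern determines the integer
$$b^lN_{m+l}-a^{u(m+l)-u(m)}N_m.$$

By multiplicative independence, there is a prime $p$ whose valuation $\nu_p$ satisfies
$$\gamma:=\nu_p(b)-\nu_p(a)\frac{\log b}{\log a}>0.$$
We have $u(m+l)-u(m)\le l\log b/\log a+1$. So equal patterns beginning at $m$ and $m'$ give $\nu_p(N_m-N_{m'})\ge\gamma l-\nu_p(a)$. If all errors in the pattern at $m$ are zero, the same bound holds for $\nu_p(N_m)$. Hence there is an integer constant $k$ such that, whenever $l\ge k(j+\log C)$,

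- (i) equal patterns beginning at $m$ and $m'$ force $N_m=N_{m'}$;
- (ii) every pattern contains a nonzero error.

Let $j_0$ be the maximum of $4\log C$ and a sufficiently large constant. For $j<j_0$, (ii) gives
$$|I_j|=O(\log C)\Big(1+\sum e_m^2\Big),$$
where the sum is over the steps in $I_j$. By (6.1), $\sum_{j<j_0}|I_j|4^{-j}=O(C\log C)$.

Now let $j\ge j_0$. Put $l=2kj$ and $P=\lfloor2^{\epsilon j}\rfloor$, where $\epsilon=1/(2B+2)$ and $B$ is as in (E5). Choose a constant $\vartheta\in(0,1)$ so that at most $2^{\epsilon j/2}$ vectors in $\mathbb Z^l$ have squared norm at most $4\vartheta l$. This is possible because, for every $x\in(0,1)$, their number is at most
$$x^{-4\vartheta l}\Big(\sum_{i\in\mathbb Z}x^{i^2}\Big)^l.$$

We claim that $\sum e_m^2\ge\vartheta P$ on every segment of $P$ steps in $I_j$. Suppose not. Then at most $P/4$ positions in the segment begin a pattern, contained in the segment, with squared error greater than $4\vartheta l$. So at least $P/2$ positions begin one with squared error at most $4\vartheta l$.

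The function $u(m)=\lceil(m\log b+j)/\log a\rceil$ has at most $l+1$ different lists of $l$ consecutive increments. Since $(l+1)2^{\epsilon j/2}<P/2$, two positions $m<m'$ begin the same pattern. By (i), $N_m=N_{m'}$. Using (E5), (6.1), and $|e_i|\le e_i^2$, we obtain
$$c_0P^{-B}\le\big|a^{u(m')-u(m)}b^{m-m'}-1\big|=\Big|\frac{g_m}{g_{m'}}-1\Big|\le C2^{-j}P\le2^{-3j/4}P.$$
This is false for large $j$, because $P^{B+1}\le2^{j/2}$. The claim follows.

Thus $|I_j|\le1+P+\vartheta^{-1}\sum e_m^2$. By (6.1), $\sum_{j\ge j_0}|I_j|4^{-j}=O(C)$. ∎

We can now prove our third main theorem.

**Theorem 6.2.** *Let $\alpha$ and $\beta$ be uniform on alphabets of multiplicatively independent sizes. Let $r$ be computable and nondecreasing. Then the redundancy $r$ is achievable if (1.6) holds, and impossible otherwise.*

*Proof.* Assume (1.6). We define maps $\Sigma^{u(n)}\to\Gamma^n$ recursively. Extend the strings mapped to $y$ in all ways to length $u(n+1)$, and divide the extensions as evenly as possible among the $b$ one-letter extensions of $y$.

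For $y\in\Gamma^n$, let $N(y)$ be the number of strings mapped to $y$, and put
$$g(y)=N(y)\,b^na^{-u(n)}.\tag{6.2}$$
This is the density of the output law with respect to $\beta$. It is a $\beta$-martingale whose $n$th increment is at most $2^{-r(n)}$ in absolute value. Hence $\mathrm E_\beta g^2\le1+\sum4^{-r(n)}$. The preimage of an open set $U$ therefore has measure $O(\sqrt{\beta(U)})$, and the map takes every random sequence to a random sequence.

Conversely, suppose that the series diverges and that a random $R$ computes a random $S$ with redundancy $r$. After adding a constant to $r$, we may assume that the machine reads at most $u(n)$ letters.

Say that $x\in\Sigma^{u(n)}$ *yields* $y\in\Gamma^n$ if, for every $1\le m\le n$, the machine prints $y{\restriction}m$ on input $m$ with oracle $x{\restriction}u(m)$. This relation is computably enumerable. Let $N(y)$ now count the strings that yield $y$. Then (6.2) defines a nonnegative $\beta$-supermartingale with initial value $1$.

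For each $J\ge2$, compute $n_J$ with $\sum_{m\le n_J}4^{-r(m)}>2^J$. Let
$$B_J=\{y\in\Gamma^{n_J}:g(y)>J^{-2}\}.$$
For large $J$, Lemma 6.1 with $C=J^6$ shows that one of the following happens along the prefixes of each $y\in B_J$.

1. The value of $g$ exceeds $J^2$.
2. The value of $g$ falls below $J^{-4}$ and later exceeds $J^{-2}$.
3. The squared increments of $g'=\min\{g,J^2\}$ have sum greater than $J^6$.

By the maximal inequality, the first two events each have probability at most $J^{-2}$. The process $J^2-g'$ is a submartingale with values in $[0,J^2]$. Expanding its square shows that its squared increments have expected sum at most $J^4$. So the third event also has probability at most $J^{-2}$.

Thus $\beta(B_J)\le3J^{-2}$ for large $J$. The sets $B_J$ are uniformly computably enumerable, so (R1) gives $g(S{\restriction}n_J)\le J^{-2}$ for all large $J$.

For each $y\in\Gamma^{n_J}$, enumerate the strings that yield $y$, stopping if $\lfloor J^{-2}a^{u(n_J)}b^{-n_J}\rfloor$ have appeared. Together these strings generate an effectively open set of $\alpha$-measure at most $J^{-2}$. This set contains $R$ for all large $J$, contradicting (R1). ∎

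## 7 Conversion with negligible error

We now require the law of the output to be almost exactly $\beta$. Computability is not needed in this section.

An *online converter* of length $n$ with *lookahead* $k$ is a map $\Sigma^{\lfloor cn\rfloor+k}\to\Gamma^n$ whose $t$th output letter depends only on the first $\lfloor ct\rfloor+k$ input letters. Its *error* is the total variation distance between $\beta$ and the image of $\alpha$. Put $\ell=\lceil\log n\rceil$. We call a quantity *negligible* if it is $e^{-\Omega(\ell^2)}$. Implied constants depend only on $\alpha$ and $\beta$.

**Lemma 7.1.** *Suppose that $\kappa(\alpha)=\kappa(\beta)$. For large $n$, there is a nonanticipating coupling $(X_t,Y_t)_{t\le n}$, with $m_t=\lfloor ct\rfloor$ and $|Y_t|=1$, in which the law of $Y_{\le n}$ is at negligible distance from $\beta$ and, except with negligible probability,*
$$\mathcal I_\alpha(X_{\le t})-\mathcal I_\beta(Y_{\le t})\ge-2\ell^{13}\quad\text{for all }t\le n.\tag{7.1}$$

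The idea is to prescribe the conditional law of the surplus in (7.1), given the output so far. A mismatch of third moments makes the variance of this law wander like a random walk. We store the wandering variance in thin exponential tails at dyadic scales. These tails lie on the positive side, where they do no harm.

*Proof.* If both measures are uniform, the independent coupling works. Assume that $\mathcal V(\beta)>0$.

**Step 1: A recursion for Laplace transforms.** For $a\in\Gamma$, put $\eta(a)=\mathcal I_\beta(a)-\mathcal H(\beta)$. Put $\xi_t=\mathcal I_\alpha(X_t)-\mathcal H(\beta)$. The surplus changes by $\xi_t-\eta(Y_t)$ at step $t$. For complex $\theta$ near $0$, define
$$\Lambda(\theta)=\ln\sum_{x\in\Sigma}\alpha(x)e^{-\theta\mathcal I_\alpha(x)},\qquad\chi_t=e^{(\lfloor ct\rfloor-ct)\Lambda},$$
$$\psi_\alpha=e^{c\Lambda+\theta\mathcal H(\beta)},\qquad\psi_\beta=\sum_a\beta(a)e^{-\theta\eta(a)}.$$
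Then $\mathrm Ee^{-\theta\xi_{t+1}}=\psi_\alpha\chi_{t+1}/\chi_t$. Equality of the curvatures says that $\psi_\alpha-\psi_\beta=O(\theta^3)$. Since $\psi_\beta'$ has a simple zero at $0$, the functions
$$g_1=\frac{\theta\psi_\beta}{\psi_\beta'},\qquad g_2=\frac{\psi_\beta-\psi_\alpha}{\theta^2\psi_\beta'}$$
are analytic near $0$.

We shall attach a function $L_y(\theta)$ to each string $y$ by the rule
$$L_{ya}=L_y+\theta Q_y+\eta(a)U_y,\qquad U_y=g_1Q_y+\theta^2g_2L_y,\tag{7.2}$$
where $Q_y$ is ours to choose. Since $\sum_a\beta(a)\eta(a)e^{-\theta\eta(a)}=-\psi_\beta'$, every choice gives
$$\sum_a\beta(a)e^{-\theta\eta(a)}L_{ya}=\psi_\alpha L_y.\tag{7.3}$$

**Step 2: The choice of $Q_y$.** For $0\le j\le\ell$, put
$$M_j=2^j\ell^{10},\qquad\tau_j=\ell^{12}M_j^2.$$
We work on the disc $|\theta|<1/M_0$, with the Hilbert norm
$$\Big\|\sum_pc_p\theta^p\Big\|^2=\sum_p|c_p|^2M_0^{-2p}.$$
Multiplication by a bounded analytic function has operator norm at most its supremum. If $g$ is one of $g_1,g_2,\chi_t$ and $j\ge1$, then
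$$\frac{g(\theta)}{1+M_j\theta}=\frac{g(-1/M_j)}{1+M_j\theta}+\big(\text{an analytic function bounded by }O(1/M_j)\big).\tag{7.4}$$

Let $e_0=\theta^2$. For $1\le j\le\ell$, let
$$e_j=\frac{\theta^2}{1+M_j\theta},\qquad P_j(t)=\ell^8M_j\exp\big(-\ell^2\max\{0,1-t/\tau_j\}\big).$$
Thus $P_j$ is negligible at time $0$ and reaches its full size at time $\tau_j$. For $|y|=t$, the function $L_y$ will have the form
$$L_y=1+\mu\theta+\theta^3G(\theta)+\sum_{j=0}^\ell v_je_j+\sum_{j=1}^\ell P_j(t)e_j,\tag{7.5}$$
where $G$ is analytic and all coefficients are real. The *coordinates* $\mu,G,v_j$ are unique, because the poles $-1/M_j$ are distinct points of the disc. For the empty string, we set all coordinates to $0$.

Put $w_j=v_0+\dots+v_j$ and $\Delta_j=P_j(t+1)-P_j(t)$. Let $F_j=w_j/\tau_j$ if $j<\ell$ and $t\ge\tau_{j+1}$, and let $F_j=0$ otherwise. Define $Q_y$ by
$$\theta Q_y=\sum_{j\ge1}\Delta_je_j+\sum_{j<\ell}F_j(e_{j+1}-e_j)-\frac{\theta^3G}{\tau_0}.$$
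Since $e_j/\theta=\theta-M_je_j$ for $j\ge1$, this says that
$$Q_y=\theta\sum_{j\ge1}\Delta_j+\sum_{j\ge1}M_j(F_j-F_{j-1}-\Delta_j)e_j-\frac{\theta^2G}{\tau_0}.\tag{7.6}$$
By (7.4), we can write
$$U_y=\mu^*\theta+\theta^3G^*+\sum_{j\ge0}v_j^*e_j.$$
So (7.2) preserves the form (7.5). With $w_j^*=v_0^*+\dots+v_j^*$, it acts on the coordinates by
$$\mu\mapsto\mu+\eta(a)\mu^*,\qquad G\mapsto(1-1/\tau_0)G+\eta(a)G^*,\qquad w_j\mapsto w_j-F_j+\eta(a)w_j^*.\tag{7.7}$$

**Step 3: The coordinates stay small.** Call $y$ *good* if it and all its prefixes satisfy
$$|\mu|\le\ell^7,\qquad\|G\|\le\ell^7M_0^2,\qquad|w_j|\le\ell^7M_j\ \ (j\ge0),\qquad|v_j|\le\tfrac12P_j(t)\ \ (j\ge1).\tag{7.8}$$
Put $p_j=(P_j(t)+v_j)/M_j^2$ for $j\geq1$. The identity $M_j^2e_j=(1+M_j\theta)^{-1}-1+M_j\theta$ gives
$$L_y=L_y^\circ+\sum_{j\ge1}\frac{p_j}{1+M_j\theta},\qquad L_y^\circ=1+\mu\theta+v_0\theta^2+\theta^3G+\sum_{j\ge1}p_j(M_j\theta-1).$$
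If (7.8) holds, even with its right-hand sides doubled, then
$$0\le p_j\le\frac{2P_j(t)}{M_j^2}\le\frac{2\ell^8}{M_j},\qquad\|L_y^\circ-1\|=O(1/\ell).\tag{7.9}$$

For good $y$, the terms in (7.6) satisfy
$$M_j\Delta_j\le\frac{2\ell^{-10}P_j(t)}{M_j}\le2\ell^{-2},\qquad M_j|F_j|\le\ell^{-5},\qquad\frac{\|G\|}{\tau_0}\le\ell^{-5}.$$
Also, $\theta^2L_y=\theta^2L_y^\circ+\sum_{j\geq 1}p_je_j$. It follows from (7.4) that
$$U_y=\mu^*\theta+\theta^2h(\theta)+\sum_{j\ge1}v_j^*e_j,$$
with $\|h\|=O(1)$ and $\sum_{j\ge1}|v_j^*|=O(1)$. Since $v_0^*=h(0)$ and $G^*=(h-h(0))/\theta$, we have
$$|\mu^*|=O\Big(\sum_j\Delta_j\Big),\qquad\|G^*\|=O(M_0),\qquad|w_j^*|=O(1).\tag{7.10}$$
If $j\ge1$ and $t<\tau_j$, then $F_{j-1}=F_j=0$. In that case $v_j$ changes only by $\eta(a)v_j^*$, and
$$|v_j^*|=O(M_j\Delta_j+p_j)=O\big(\ell^{-10}P_j(t)/M_j\big).\tag{7.11}$$

Now let $y$ be drawn from $\beta$. Up to and including the first time at which (7.8) fails, (7.7) expresses each coordinate as a sum of martingale differences with deterministic weights. After that time, set the differences to zero. By (7.10) and (7.11), the sums of the squared increment bounds are as follows.

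- For $\mu$, the sum is $O\big(\ell\sum_j\tau_j\ell^{-4}M_j^{-2}\big)=O(\ell^{10})$, since $\Delta_j=0$ from time $\tau_j$ on.
- For $G$, it is $O(\tau_0M_0^2)=O(\ell^{12}M_0^4)$.
- For $w_j$, it is $O(\tau_j)=O(\ell^{12}M_j^2)$. Indeed, damping at rate $1/\tau_j$ begins at time $4\tau_j$ if $j<\ell$, while $n\le\tau_\ell$.
- For $v_j$ with $j\geq1$, at a time $t\le\tau_j$, it is $O(\ell^{-8}P_j(t)^2)$.

For $t>\tau_j$, the bound on $v_j$ in (7.8) follows from those on $w_j$ and $w_{j-1}$. By (E4) and a union bound, the strings of length $n$ that are not good have negligible $\beta$-measure.

Call a string *admissible* if all its proper prefixes are good. By (7.7), (7.10), and (7.11), an admissible string satisfies (7.8) with the right-hand sides doubled. It therefore satisfies (7.9).

**Step 4: From transforms to densities.** Let $y$ be admissible, of length $t$. By (7.4) and (7.9),
$$\chi_tL_y=\sum_{p\ge0}k_p\theta^p+\sum_{j\ge1}\frac{q_j}{1+M_j\theta},$$
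where
$$q_j=\chi_t(-1/M_j)p_j\ge0,\qquad k_0=1+O(1/\ell),\qquad|k_p|\le M_0^p\ \ (p\ge1).$$
Let $\gamma$ be the centered normal density of standard deviation $\ell^{12}$. Let $\pi_j$ be the exponential density on $[0,\infty)$ of mean $M_j$. Define
$$\tilde f_y=\sum_{p\le\ell^2}k_p\gamma^{(p)}+\sum_{j\ge1}q_j\,\gamma*\pi_j.$$
Its integral is $\chi_t(0)L_y(0)=1$.

Write $x=|z|/\ell^{12}$. The Hermite polynomials satisfy $|He_p(x)|\le(x+\sqrt p)^p$, as is seen from $He_p(x)=\mathrm E(x+iN)^p$ with $N$ standard normal. Hence
$$|k_p\gamma^{(p)}(z)|\le\Big(\frac{x+\ell}{\ell^2}\Big)^p\gamma(z)\qquad(1\le p\le\ell^2).$$
For $x\le\ell$, the first sum in $\tilde f_y$ is therefore positive. For $x>\ell$, its absolute value is $O(\ell^2e^{2x})\gamma(z)$, which has negligible integral over that range.

It follows that $\tilde f_y$ is at negligible $L^1$ distance from a probability density $f_y$ supported in $[-\ell^{13},\infty)$. For the empty string, the $q_j$ are negligible, so we may take its density to be supported in $[-\ell^{13},\ell^{13}]$.

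For good $y$ of length $t<n$, we claim that
$$\int\Big|\sum_a\beta(a)f_{ya}(z-\eta(a))-\mathrm Ef_y(z-\xi_{t+1})\Big|\,dz\quad\text{is negligible.}\tag{7.12}$$
It suffices to prove this with $\tilde f$ in place of $f$. The transform $\int e^{-\theta z}\tilde f_y(z)\,dz$ equals
$$e^{\ell^{24}\theta^2/2}\Big(\sum_{p\le\ell^2}k_p\theta^p+\sum_j\frac{q_j}{1+M_j\theta}\Big).$$
Take $\theta=i\omega$ with $\omega$ real.

If $|\omega|\le1/(2M_0)$, the expression in parentheses is within $2^{-\ell^2}$ of $\chi_tL_y$. By (7.3), the transform of the difference in (7.12) is negligible on this range.

If $|\omega|>1/(2M_0)$, put $x=\ell^{12}|\omega|>\ell^2/2$. Each transform is then $O(\ell^2e^{x-x^2/2})$, which has negligible integral.

Fourier inversion shows that the difference is uniformly negligible. Its integral over $|z|\le n^2$ is thus negligible. So is its integral over $|z|>n^2$, because $M_\ell\le2n\ell^{10}$. This proves (7.12).

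**Step 5: The coupling.** Draw $Z_0$ from the density of the empty string. Given $Y_{\le t}=y$ and $Z_t$, draw a fresh block $X_{t+1}$ and put $z=Z_t+\xi_{t+1}$. Choose $Y_{t+1}=a$ with probability proportional to
$$\beta(a)f_{ya}(z-\eta(a)).$$
If $y$ is not good, or if all these weights vanish, choose a fixed letter $a$. Put $Z_{t+1}=z-\eta(a)$. This coupling is nonanticipating.

Compare the law of $(Y_{\le t},Z_t)$ with the measure $\beta(y)f_y(z)\,dz$ on admissible strings $y$. They agree at $t=0$. At each step, their distance grows by at most the error in (7.12) plus the $\beta$-measure of the admissible strings that are not good. The distance is therefore negligible for all $t\le n$.

Hence the law of $Y_{\le n}$ is at negligible distance from $\beta$. Except with negligible probability, $Z_t\ge-\ell^{13}$ for all $t\le n$, and $Z_0\le\ell^{13}$. The left-hand side of (7.1) is $Z_t-Z_0$. ∎

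Our fourth main theorem follows.

**Theorem 7.2.** *Let $\alpha$ and $\beta$ be positive probability measures on finite alphabets with at least two letters.*

1. *If $\kappa(\alpha)=\kappa(\beta)$, then there are online converters of length $n$ with lookahead $O(\log^{13}n)$ and error $e^{-\Omega(\log^2n)}$.*
2. *If $\kappa(\alpha)\ne\kappa(\beta)$, then online converters of length $n$ whose error tends to $0$ have lookahead $\omega(\sqrt n)$.*

*Proof.* For part 1, take the coupling of Lemma 7.1. Prefix $O(\ell^{13})$ independent letters to $X_1$, enough to raise the surplus by $3\ell^{13}$. Apply Lemma 3.2 with $\lambda=\beta$ and $d_t=\ell^2$. The complement of $E_n$ has negligible measure, and the image of $\alpha$ restricted to $E_n$ is dominated by the law of $Y_{\le n}$. Extend the map by printing a fixed letter from the first time at which the input leaves the sets $E_t$. The resulting online converter has negligible error.

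For part 2, let $X$ be the input, $Y$ the output, and $\lambda$ the law of $Y$. We always have $\mathcal I_\lambda(Y)\le\mathcal I_\alpha(X)$. The probability that $\lambda(Y)>2\beta(Y)$ is at most twice the error. Thus $\mathcal I_\beta(Y)\le\mathcal I_\alpha(X)+1$ with probability tending to $1$.

Suppose that the lookahead divided by $\sqrt n$ has a finite limit $z$ along a subsequence. By the central limit theorem, the normal law $N(0,\sigma_\beta^2)$ is then stochastically dominated by $N(z\mathcal H(\alpha),\sigma_\alpha^2)$. Comparing both tails forces $\sigma_\alpha=\sigma_\beta$, a contradiction. ∎

We have not tried to optimize the exponent $13$. We do not know whether, at equal curvatures, lookahead $O(\log n)$ always suffices for error $1/n$.
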